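# The Limits of Early Stopping in Linear Graph Embedding: A Sharp Degree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear graph embedding methods often use more parameters than the graph has edges, and no regularizer. Gao et al. (2018) attributed their generalization to early stopping, which keeps the embedding vectors short. We determine when early stopping works for gradient flow on the negative sampling objective, with the negative term averaged over all node pairs. We consider random graphs with $n$ nodes, a bounded edge density and uniform expected degree $d$. The initial vectors are Gaussian with constant norm, and the dimension is large compared with a fixed power of $d$. We prove a sharp threshold at

$$d_*=\Big(\frac{2\log n}{\theta\log\log n}\Big)^2,$$

where $\theta$ is the leading signal eigenvalue, assumed bounded away from zero. (a) Below $d_*$, the flow fits the training edges, but at no time is its logistic test loss asymptotically better than that of the zero embedding. (b) Above $d_*$, some stopping time improves on the zero embedding by a constant. With a norm penalty, a large constant degree already suffices. Early stopping therefore cannot replace norm regularization on these sparse graphs.

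## 1 Introduction

Linear graph embedding methods assign a vector to each node and score a pair of nodes by an inner product (Perozzi et al., 2014; Tang et al., 2015; Grover & Leskovec, 2016). The dimension usually exceeds the average degree, so the vectors can memorize the graph. Why they nevertheless predict unseen edges is a basic question about these methods.

Gao et al. (2018) proposed an answer in two parts. The generalization gap is controlled by the norm of the vectors, whatever their dimension, and stopping the optimizer early keeps that norm small. They proved the first part and supported the second by experiments. However, a small norm only guarantees that training and test loss agree, which is also true of the zero embedding. The explanation needs a time at which the vectors are still short *and have already learned something*.

We show that such a time need not exist, and we find the degree at which it appears. Our main results concern gradient flow from a Gaussian initialization of constant norm, on random graphs with bounded edge density and uniform expected degree $d$.

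- With averaged negative samples and dimension $D\gg d^{C}$, early stopping has a sharp threshold at a degree of order $(\log n/\log\log n)^2$, whose leading constant we identify. Below it, no stopping time improves the logistic test loss of the zero embedding by a constant (Theorem 1).
- With a norm penalty and $D\ge d$, the same flow converges to an embedding whose expected excess risk over any embedding with bounded vectors is $O(d^{-1/2})$ (Theorem 2). Omitting the penalty thus multiplies the number of edges needed by $\Theta((\log n/\log\log n)^2)$.

We also treat a fixed set of negative edges. For bounded degree, logarithmic girth and $D\ge n^{c}$, the average absolute score stays near zero until time $\exp(n^{c'})$, for every labeling (Claim 1).

### Paper Outline

Section 2 sets up the model. Section 3 states the threshold and explains its origin. Section 4 treats the penalized objective, Section 5 discusses scope, and Section 6 concludes. Other related work and all proofs are in the appendix.

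## 2 Preliminaries

### 2.1 The Graph Model

Fix constants $K\ge1$ and $\kappa,\alpha,\theta_0>0$. For each $n$, let $q$ be a symmetric $n\times n$ matrix with $0\le q_{uv}\le K$ and $\sum_v q_{uv}=n$ for all $u$. The training graph $G=(V,E)$ contains each pair $u\ne v$ independently with probability $dq_{uv}/n$, where $1\le d\le n^{o(1)}$. We make no rank or block assumption on $q$.

With $J$ the all-ones matrix, put

$$B=(q-\kappa J)/n,\qquad \theta=\lambda_{\max}(B)\le 1,$$

and assume $\theta\ge\theta_0$. For $\kappa\ge1$, $\theta$ is the second eigenvalue of $q/n$. An example is two equal communities with $q_{uv}=1\pm\theta$.

All limits are as $n\to\infty$, and "whp" means with probability tending to one.

### 2.2 The Linear Graph Embedding Framework

An embedding is a matrix $X\in\mathbb R^{n\times D}$ with rows $x_u$. Let $\sigma$ be the sigmoid and $\ell(w)=-\log\sigma(w)$. Drawing $\kappa$ fresh uniform negative pairs per edge (Mikolov et al., 2013) and averaging over them gives the objective

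$$F(X)=\sum_{uv\in E}\ell(x_u^Tx_v)+\frac{\kappa d}{2n}\sum_{u,v}\ell(-x_u^Tx_v). \tag{1}$$

This corresponds to the case $N_-(u)=V$ in Gao et al. (2018). The generalization error is

$$\mathcal L_g(X)=\frac1{n^2}\sum_{u,v}\big[q_{uv}\,\ell(x_u^Tx_v)+\kappa\,\ell(-x_u^Tx_v)\big]. \tag{2}$$

We study the gradient flow $\dot X_t=-\nabla F(X_t)$. The entries of $X_0$ are i.i.d. $\mathcal N(0,\alpha^2/D)$ and independent of $G$, so each initial vector has norm about $\alpha$.

### 2.3 The Early Stopping Interpretation

For vectors of average squared norm $R$, Gao et al. (2018) estimate the generalization gap as $O(R\sqrt{\log n/d})$. Along the flow, $R=O(1+dt)$ at time $t$, by inequality (6) in the appendix. So stopping early does restrict the norm. What remains is whether the flow visits a *useful* point of the small ball before leaving it.

## 3 The Degree Threshold for Early Stopping

### 3.1 Generalization Analysis of the Unregularized Flow

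**Theorem 1** [Sharp Threshold for Early Stopping]. *In the setting of Section 2, there is a constant $C_0=C_0(K,\kappa,\alpha,\theta_0)$ with the following property. Suppose $D/d^{C_0}\to\infty$, fix $\varepsilon\in(0,1)$, and let $d_*=\big(2\log n/(\theta\log\log n)\big)^2$.*

*(a) If $d\le(1-\varepsilon)d_*$, then in probability*

$$\sup_{t\ge0}\frac1{n^2}\sum_{u,v}|x_u(t)^Tx_v(t)|\to0,\qquad\text{and hence}\qquad \sup_{t\ge0}|\mathcal L_g(X_t)-\mathcal L_g(0)|\to0 .$$

*Moreover, from a deterministic time onward, the average loss on the training edges is $o(1)$ whp.*

*(b) If $d\ge(1+\varepsilon)d_*$, there is $c>0$, independent of $n$, such that whp*

$$\inf_{t\ge0}\mathcal L_g(X_t)\le\mathcal L_g(0)-c .$$

Part (a) includes every constant degree and covers every stopping rule, even one that knows $q$. The threshold does not depend on $\alpha$, and there is no upper limit on $D$.

### 3.2 The Cause of the Threshold

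Informally, two processes compete. Near the origin the flow is a power iteration, with a signal eigenvalue $\theta d/2$ and a noise spectrum that ends at $\sqrt d$.

**Learning.** The signal grows faster, but it starts with only a $1/n$ share of the squared norm. It becomes visible at

$$t_{\rm sig}=\frac{\log n}{\theta d}.$$

**Memorization.** The noise starts with almost all of the norm. It multiplies squared norms by about $e^{2\sqrt d\,t}$ and gives adjacent vectors a correlation of order $d^{-1/2}$. The training edges are fitted once squared norms reach $\sqrt d$, that is, at

$$t_{\rm mem}=\frac{\log d}{4\sqrt d}.$$

If memorization finishes first, the gradients vanish and the signal stops growing. The ratio $t_{\rm mem}/t_{\rm sig}$ increases with $d$ and tends to $\sqrt\beta$ when $d=\beta d_*$.

A linearization does not prove this. The nonlinear part of the gradient is far larger than the initial signal, and could in principle create or cancel it. We exclude creation by combining rotation invariance with the Gaussian Poincaré inequality, and we exclude cancellation by coupling two trajectories. To follow memorization, we compare the flow with a local system whose entries are all nonnegative.

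### 3.3 Fixed Negative Edges

When the negative edges are sampled only once, the data form a labeled graph. A deterministic argument then rules out learning for a very long time.

**Claim 1.** *Let $G$ have maximum degree at most $d$, girth at least $g$, and arbitrary labels $y_{uv}\in\{\pm1\}$. Run gradient flow on $\sum_{uv\in E}\ell(y_{uv}x_u^Tx_v)$ from any $X_0$ for which all entries of $X_0X_0^T-\alpha^2I$ have absolute value at most $\alpha^2\mu$. For $T\ge1$, put $\Lambda=\big(2e+4e\alpha^{-2}\log T\big)^{2d}$. If $(\mu+2^{2-g})\Lambda^2<1/(4d)$, then*

$$\frac1{n^2}\sum_{u,v}|x_u(t)^Tx_v(t)|\le\alpha^2\Lambda\,(\mu+1/n)\qquad\text{for all }t\le T .$$

Our Gaussian initialization has $\mu=O(\sqrt{\log n/D})$ whp when $D\ge\log n$. For constant $d$, $g\ge c\log n$ and $D\ge n^c$, the right side is therefore $o(1)$ with $T=\exp(n^{c'})$, for some $c'>0$.

## 4 Removing the Threshold via Norm Regularization

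The failure in Theorem 1(a) is not caused by a lack of data or by nonconvexity. Consider $F_\lambda(X)=F(X)+\frac\lambda2\|X\|_F^2$.

**Theorem 2** [Generalization with a Norm Penalty]. *In the setting of Section 2, there are constants $C_1,C_2$, depending only on $K$ and $\kappa$, such that the following holds for $\lambda=C_1\sqrt d$, all $D\ge d$ and all large $n$. The gradient flow of $F_\lambda$ from $X_0$ converges to a limit $X_\infty$. For every $R\ge1$ and every fixed embedding $X^*$, of any dimension, with $\max_u|x_u^*|^2\le R$,*

$$\mathbb E\,\mathcal L_g(X_\infty)\le\mathcal L_g(X^*)+C_2R/\sqrt d .$$

To compare the theorems, take $X^*=\sqrt{sn}\,z$, where $z$ is a unit top eigenvector of $B$ and $s$ is a small constant. The entries of $z=Bz/\theta$ are $O(n^{-1/2})$, so $R=1$ is admissible. By (3) in the appendix,

$$\mathcal L_g(X^*)\le\mathcal L_g(0)-\theta s/2+(K+\kappa)s^2/8 .$$

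Hence the penalized flow gains a constant in expectation once $d$ exceeds a constant $d_0$. For $d_0\le d\le(1-\varepsilon)d_*$ and $D$ as in Theorem 1, the unpenalized flow never does, although it has the same data and initial point.

## 5 Discussion

Our results confirm the importance of the norm and limit the role of early stopping. Vanishing gradients keep the vectors short, but they also set a deadline for learning. A penalty keeps the gradients of the data term from vanishing, so the signal has time to grow.

The results have a definite scope. They concern gradient flow, not SGD with a fixed step size. The constant $\alpha$ may be arbitrarily small but does not shrink with $n$. Theorem 1(b) gives a constant improvement, not optimal risk. We measure logistic loss, and scores that tend to zero could still carry ranking information. Finally, real networks have hubs and many triangles, which our model excludes. We therefore do not contradict the average-precision experiments of Gao et al. (2018).

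## 6 Conclusion

For gradient flow on high-dimensional negative sampling embeddings, in the model of Section 2, early stopping improves the logistic test loss above the degree $(2\log n/(\theta\log\log n))^2$ and fails to do so below it. Norm regularization needs only a constant degree. How hubs and shrinking initializations move this threshold remains open.

## References

- F. Benaych-Georges, C. Bordenave, A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020. arXiv:1704.02945.
- T. Bonnaire, R. Urfin, G. Biroli, M. Mézard. Why diffusion models don't memorize. *NeurIPS*, 2025.
- A. Davison. Asymptotics of $\ell_2$ regularized network embeddings. *NeurIPS*, 2022.
- A. Davison, M. Austern. Asymptotics of network embeddings learned via subsampling. *JMLR*, 2023.
- Y. Gao, C. Zhang, J. Peng, A. Parameswaran. The importance of norm regularization in linear graph embedding. arXiv:1802.03560, 2018.
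- A. Grover, J. Leskovec. node2vec. *KDD*, 2016.
- O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields*, 2016.
- C. Harker, A. Bhaskara. Convergence guarantees for the DeepWalk embedding on block models. arXiv:2410.20248, 2024.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory*, 2016.
- C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Struct. Algorithms*, 2017. arXiv:1506.00669.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.
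- J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. *COLT*, 2024.
- S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- T. Mikolov, I. Sutskever, K. Chen, G. Corrado, J. Dean. Distributed representations of words and phrases and their compositionality. *NIPS*, 2013.
- B. Perozzi, R. Al-Rfou, S. Skiena. DeepWalk. *KDD*, 2014.
- N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.
- N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.
- D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.
- J. Tang, M. Qu, M. Wang, M. Zhang, J. Yan, Q. Mei. LINE. *WWW*, 2015.

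## Appendix

### Other Related Works

Davison & Austern (2023) and Davison (2022) describe minimizers of embedding objectives, not the training trajectory. Harker & Bhaskara (2024) analyze gradient descent for softmax DeepWalk on block models of polynomial degree, from a polynomially small initialization. Ma & Fattahi (2024) prove that unregularized gradient descent completes low-rank matrices at polylogarithmic degree, again from a vanishing initialization. The view of early training as a power iteration appears in Stöger & Soltanolkotabi (2021). These results give sufficient conditions, with no matching obstruction.

On the negative side, Razin & Cohen (2020) construct completion problems on which gradient flow does not minimize norms. Closest to Theorem 1(a), Lyu et al. (2024) show that factorized matrix completion predicts zero on unobserved entries during the kernel phase of a very large initialization. Our initialization is an arbitrarily small constant, the vectors move far from it, and the conclusion holds for all time. Kanade et al. (2016) study the limits of local algorithms for community detection. Bonnaire et al. (2025) compare learning and memorization times in diffusion models.

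Theorem 2 serves as a comparison and combines known ideas. Learning from $O(n)$ observations by convex methods appears in Srebro & Shraibman (2005) and Guédon & Vershynin (2016). Our treatment of second-order critical points follows Mei et al. (2017). The two-trajectory argument in Theorem 1(b) is adapted from Jin et al. (2017).

### Notation and Basic Estimates

We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\circ$ for the entrywise product. Scalar functions act entrywise. Constants $C,c$ may change from line to line. The entries of $B$ are $O(1/n)$, so $\|B\|_F\le C$.

Let $S$ be the adjacency matrix, and put

$$P=S+\tfrac{\kappa d}nJ,\qquad p_u=\textstyle\sum_vP_{uv}=\deg u+\kappa d,\qquad H=S-\tfrac dnq .$$

Let $\psi(w)=\log\cosh(w/2)$, so that $\ell(\pm w)=\log2\mp w/2+\psi(w)$. We have $0\le\psi\le w^2/8$, $|\psi'|\le\frac12$, $0\le\psi''\le\frac14$ and $(\psi')^2\le\psi/2$. With $W=XX^T$,

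$$\mathcal L_g(X)=\mathcal L_g(0)-\tfrac1{2n}\langle B,W\rangle+\tfrac1{n^2}\langle q+\kappa J,\psi(W)\rangle, \tag{3}$$

$$F(X)=F(0)-\tfrac14\langle dB+H,W\rangle+\tfrac12\langle P,\psi(W)\rangle . \tag{4}$$

The flow is $\dot X=A(X)X$, where

$$A(X)=S\circ\sigma(-W)-\tfrac{\kappa d}n\sigma(W)=\tfrac12(dB+H)-P\circ\psi'(W). \tag{5}$$

Entrywise, $|A(X)|\le P$. Since $w\sigma(-w)\le\frac12$,

$$\sum_vA(X)_{uv}W_{uv}\le p_u/2,\qquad\text{and so}\qquad |x_u(t)|^2\le|x_u(0)|^2+p_ut. \tag{6}$$

For two embeddings $X,Y$, let $\Delta=X-Y$ and $\bar A=(A(X)+A(Y))/2$, and let $M=(X+Y)/2$ have rows $m_v$. Since $XX^T-YY^T=M\Delta^T+\Delta M^T$,

$$A(X)X-A(Y)Y=\bar A\Delta-\mathcal G\Delta,\qquad \mathcal GU:=\big(P\circ h\circ(MU^T+UM^T)\big)M, \tag{7}$$

where $h_{uv}\in[0,\frac14]$ are divided differences of $\psi'$. The operator $\mathcal G$ is symmetric, and

$$0\le\langle U,\mathcal GU\rangle=\tfrac12\sum_{u,v}P_{uv}h_{uv}(MU^T+UM^T)_{uv}^2\le\tfrac12\sum_{u,v}P_{uv}(Um_v)_u^2. \tag{8}$$

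Call the regime *dense* if $d\ge(\log n)^{3/2}$ and *sparse* otherwise. Whp $G$ is *typical*, meaning:

- $nd/4\le|E|\le nd$.
- The maximum degree is $O(d+\log n)$, and it is $O(\log n/\log\log n)$ if $d$ is bounded.
- In the dense regime, $\|H\|\le(2+o(1))\sqrt d$.

The first two items are Chernoff bounds. The third follows from Benaych-Georges et al. (2020, Theorem 3.2 and (2.4)): an inhomogeneous Erdős–Rényi graph with edge probabilities $O(d/n)$ and expected degrees at most $d$, where $\log n\ll d\le n^{o(1)}$, has $\|S-\mathbb ES\|\le(2+o(1))\sqrt d$ whp.

**Lemma 1.** *For a typical graph in the dense regime, $\langle P,\psi(XX^T)\rangle\le\delta nd$ implies $\|A(X)-dB/2\|\le C(\delta^{1/6}d+\sqrt d)$.*

*Proof.* Let $f=|\psi'(XX^T)|$. By Cauchy–Schwarz, $\langle P,f\rangle\le C\sqrt\delta\,nd$. Split a nonnegative unit vector as $z=z'+z''$, where $z''$ keeps the entries above $\delta^{-1/6}n^{-1/2}$. Then $z'^T(P\circ f)z'\le C\delta^{1/6}d$ and $\|z''\|_1\le\delta^{1/6}\sqrt n$. Since $P=\frac dn(q+\kappa J)+H$, the other terms of $z^T(P\circ f)z$ total at most $2z''^TPz\le C\delta^{1/6}d+2\|H\|$. Now use (5). ∎

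The next lemma is a version of the Rademacher bound of Gao et al. (2018) that tolerates high-degree nodes.

**Lemma 2.** *Let $b\ge d$ and $\pi_b=\max_u\Pr(\deg u>b)$, and let $\phi$ be 1-Lipschitz. For a suitable $C=C(K)$, define*

$$\xi=\sup_{W\succeq0,\ \max_uW_{uu}\le\rho}\Big\{\sum_{uv\in E}\phi(W_{uv})-\mathbb E\sum_{uv\in E}\phi(W_{uv})-C\sqrt b\,\operatorname{tr}W\Big\}.$$

*Then $\mathbb E\xi\le C\rho\,nd\,(d\pi_b+1/n)^{1/2}$.*

*Proof.* Symmetrization and contraction remain valid with an additive term inside the supremum (Meir & Zhang, 2003). They give $\mathbb E\xi\le\mathbb E\sup_W\{\langle S^+-S^-,W\rangle-C\sqrt b\operatorname{tr}W\}$, where a fair coin assigns each edge to $S^+$ or $S^-$.

We use Le et al. (2017, Theorem 2.1). If an inhomogeneous Erdős–Rényi graph has maximal edge probability $\bar d/n$, the following holds with probability at least $1-1/n$. Delete the edges at any set of at most $10n/\bar d$ nodes, and let $b$ bound the remaining degrees. Then the new adjacency matrix is within $C(\sqrt{\bar d}+\sqrt b)$ of the original mean in operator norm.

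Apply this to $S^+$ and $S^-$, which have the same mean, with the nodes of $G$-degree above $b$. By Markov's inequality this set is small enough, except with probability $O(d\pi_b)$. Outside an event of probability $O(d\pi_b+1/n)$, the remaining part of $S^+-S^-$ therefore has norm at most $C\sqrt b$. Each deleted edge contributes at most $2\rho$, and their expected number is $O(nd\sqrt{\pi_b})$. On the exceptional event, use the bound $2\rho|E|$ and Cauchy–Schwarz. ∎

### Proof of Theorem 1

By passing to subsequences, we may assume that the regime is fixed and that $d$ is either bounded or tends to infinity.

#### A damped flow

Let $B_+$ be the positive semidefinite part of $B$. Define

$$\dot Z=\big(A(Z)-\tfrac d2B_+\big)Z,\qquad Z_0=X_0 .$$

This is the gradient flow of $\hat F(Z)=F(Z)+\frac d4\langle B_+,ZZ^T\rangle$, in which the signal is damped. We will use deterministic horizons $T$ with

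$$dT=O(\log n),\qquad\text{and}\qquad \begin{cases}\|P\|T=o(\log n)&\text{(sparse regime)},\\ T\le(1+o(1))t_{\rm mem}&\text{(dense regime)}.\end{cases}\tag{9}$$

**Lemma 3.** *Fix a typical graph, assume (9) and $D\to\infty$, and put $N=C(1+dT)$. There is a set of* good *initializations, of probability $1-o(1)$, on which the following hold uniformly.*

1. *$F(X_0)\le F(0)+o(nd)$, and $\|X_t\|_F^2,\|Z_t\|_F^2\le nN$ for $t\le T$.*
2. *In the dense regime there is $t_-\ge(1-o(1))t_{\rm mem}$ such that $\|Z_t\|_F^2=o(n\sqrt d)$ and $\langle P,\psi(Z_tZ_t^T)\rangle=o(nd)$ for $t\le t_-$.*
3. *$\int_0^T\|B_+Z_t\|_F^2\,dt\le n^{o(1)}$ and $\sup_{t\le T}\|Z_tZ_t^T\|_F\le CnN/\sqrt D+n^{1/2+o(1)}$.*

*Proof.* We have $\hat F(X_0)-F(0)\le\frac12\langle P,|X_0X_0^T|\rangle+\frac d4\langle B_+,X_0X_0^T\rangle$. The right side has mean $O(nd(D^{-1/2}+n^{-1/2}))$, because $\operatorname{tr}B_+\le C\sqrt n$. So for a suitable $\delta_n\to0$, the set

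$$\mathcal S=\{X_0:\ \|X_0\|_F^2\le2\alpha^2n,\ \hat F(X_0)\le F(0)+\delta_nnd\}$$

has probability $1-o(1)$. It is invariant under $X_0\mapsto X_0O$ for orthogonal $O$. Item 1 holds on $\mathcal S$ by (6) and $B_+\succeq0$.

Since $B\preceq B_+$ and $w\psi'(w)\ge0$, equation (5) gives $\|Z_t\|_F^2\le2\alpha^2ne^{\|H\|t}$. Since $\hat F$ decreases along $Z$, equation (4) gives

$$\langle P,\psi(Z_tZ_t^T)\rangle\le2\delta_nnd+\tfrac12\|H\|\,\|Z_t\|_F^2 .$$

Item 2 follows with $t_-=\|H\|^{-1}\log(\sqrt d/\log d)$.

Next, uniformly on $\mathcal S$,

$$\int_0^T\|A(Z_t)-dB/2\|\,dt=o(\log n). \tag{10}$$

In the sparse regime the integrand is $O(\|P\|)$. In the dense regime it is $o(d)$ before $t_-$, by Lemma 1, and $O(d)$ on the remaining interval, whose length is $o(T)$.

By (7), (8) and (10), for each $t\le T$ the map $X_0\mapsto Z_t$ is $L$-Lipschitz on $\mathcal S$ in Frobenius norm, with $L=n^{o(1)}$. Extend it to all $X_0$ by Kirszbraun's theorem and project onto the ball of radius $\sqrt{nN}$. Call the result $f$, and let $\tilde Z(X_0)=\int f(X_0O)O^T\,dO$, with Haar measure on the orthogonal group. Then $\tilde Z$ is $L$-Lipschitz, takes values in the same ball, equals $Z_t$ on $\mathcal S$, and satisfies $\tilde Z(X_0O)=\tilde Z(X_0)O$.

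It follows that $\mathbb E\tilde Z=0$, and that $\mathbb E\tilde Z^T\tilde Z$ is a multiple of the identity with Frobenius norm at most $nN/\sqrt D$. The Gaussian Poincaré inequality reads $\operatorname{Var}g\le(\alpha^2/D)\mathbb E|\nabla g|^2$. Applied to each entry of $B_+\tilde Z$, it gives

$$\mathbb E\|B_+\tilde Z\|_F^2\le\alpha^2L^2\|B\|_F^2 .$$

The $(i,j)$ entry of $\tilde Z^T\tilde Z$ has gradient of norm at most $L(|\tilde Ze_i|+|\tilde Ze_j|)$. Summing the variances gives

$$\mathbb E\|\tilde Z^T\tilde Z-\mathbb E\tilde Z^T\tilde Z\|_F^2\le4\alpha^2L^2nN .$$

Finally, $\|Z_tZ_t^T\|_F=\|Z_t^TZ_t\|_F$ grows at logarithmic rate $O(\|P\|)$, and $\|P\|T=O(\log n)$. It therefore suffices to control this norm at $O(\log n)$ times. Markov's inequality now proves item 3. ∎

#### Part (a)

Choose parameters as follows.

- If $d\to\infty$, let $b=\lceil d+d^{2/3}\rceil$ and $T=t_{\rm mem}+\sqrt{(\log d)/d}$.
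- If $d$ is bounded, let $b=\lfloor\log\log\min(D,\log n)\rfloor$ and $T=b^{1/4}$.

Then (9) holds, and $\theta dT\le(1-4c_1)\log n$ for a constant $c_1>0$.

Put $\Omega=be^{\sqrt b\,T}$. We have $\Omega\to\infty$, $\Omega\le(\log n)^{O(1)}$ and $N=O(\Omega)$, and Chernoff's bound gives $\pi_b=\Omega^{-\omega(1)}$. Let $k$ be a large constant, fixed at the end. *Exponents $C$ below do not depend on $k$ or $\varepsilon$.* If $d\to\infty$, then $\Omega=d^{5/4+o(1)}$. So taking $C_0=4k$ ensures $D\ge\Omega^{2k}$ in both cases.

**Step 1: no signal appears before $T$.** Take a typical graph and a good initialization, and let $\Delta=X-Z$. By (7) and (8),

$$\tfrac{d}{dt}\|\Delta\|_F\le\lambda_{\max}(\bar A)\|\Delta\|_F+\tfrac d2\|B_+Z\|_F .$$

As long as $\|\Delta\|_F\le n^{1/2-c_1}$, we have $\langle P,|XX^T-ZZ^T|\rangle\le2\|P\|\|M\|_F\|\Delta\|_F=o(nd)$. The proof of (10) then applies to $X$ as well. Gronwall's inequality and Lemma 3 give

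$$\|\Delta\|_F\le e^{\theta dT/2}n^{o(1)}\le n^{1/2-2c_1+o(1)} .$$

By continuity this holds on all of $[0,T]$. Using Lemma 3 again,

$$\sup_{t\le T}\|X_tX_t^T\|_F\le CnN/\sqrt D+n^{1-c_1}\le n\Omega^{C-k}. \tag{11}$$

**Step 2: a local system fits the edges by time $T$.** Let $r=\lceil\log^2\Omega\rceil$. Obtain $G'$, with adjacency matrix $S'$, by deleting every edge that meets a node of degree above $b$ or lies on a cycle of length at most $2r+3$. Let $\delta_u$ count the edges deleted at $u$.

The expected number of such cycles is at most $\sum_{j\le2r+3}(Kd)^j=n^{o(1)}$. Hence $\mathbb E\sum_u\delta_u\le Cnd\sqrt{\pi_b}+n^{o(1)}$. By Markov's inequality and Cauchy–Schwarz, whp

$$\sum_u(\deg u)^3\le n\Omega^4,\qquad\sum_u\delta_u^2\le n\Omega^{-\omega(1)}. \tag{12}$$

Define $n\times n$ matrices, depending only on $G$, by

$$\Phi_0\equiv I,\qquad\dot\Phi_j=\Gamma\Phi_{j-1},\quad\Phi_j(0)=0\quad(1\le j\le r),$$

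$$\Phi=\sum_{j\le r}\Phi_j,\qquad Q=\alpha^2\Phi\Phi^T,\qquad\Gamma=S'\circ\sigma(-Q).$$

The entries of $\Phi_j$ and $Q$ are nonnegative and nondecreasing in time. Therefore $\Gamma\le S'/2$ and $\Phi_j\le(tS'/2)^j/j!$ entrywise.

Let $\varphi_b(t)$ be a diagonal entry of $e^{t\mathcal A}$, where $\mathcal A$ is the adjacency operator of the $b$-regular tree. Its norm is at most $2\sqrt b$, so $\varphi_b'\le2\sqrt b\,\varphi_b$. The entry of $e^{t\mathcal A}$ on an edge is $\varphi_b'(t)/b$. Closed walks in $G'$ of length at most $2r+2$ trace trees. Counting walks therefore gives, for $t\le T$,

$$Q_{uu}\le\alpha^2\varphi_b(t)\le\alpha^2\Omega^2,\qquad Q_{uv}\le\alpha^2\varphi_b'(t)/b\quad(uv\in G'). \tag{13}$$

For the same reason, each row of $\Gamma\Phi_r$ has Euclidean norm at most $\sqrt b(\sqrt b\,T)^r/r!=\Omega^{-\omega(1)}$.

We claim that whp

$$Q_{uv}(T)\to\infty\ \text{ uniformly on all but }o(nd)\text{ edges of }G. \tag{14}$$

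Let $\nu_v(t)\ge\alpha^2$ be $\alpha^2$ times the squared norm of row $v$ of $\Phi-\Phi_r$. Dropping nonnegative terms from $\dot Q$ gives $\dot Q_{uv}\ge\sigma(-Q_{uv})\nu_v$ for $uv\in G'$. Thus

$$Q_{uv}(T)+e^{Q_{uv}(T)}\ge\int_0^T\nu_v\,dt. \tag{15}$$

For bounded $d$ we have $T\to\infty$, and (14) follows.

Now let $d\to\infty$, and define $t_*$ by $\alpha^2\varphi_b(t_*)=\sqrt d$. A closed walk of length $2j$ on the tree is a Dyck path with $b$ or $b-1$ choices at each outward step. With $x=\sqrt{b-1}\,t$, this gives

$$e^{2\sqrt b\,t}\ge\varphi_b(t)\ge\sum_j\frac{x^{2j}}{j!(j+1)!}\ge\frac{c\,e^{2x}}{(1+x)^2}.$$

Hence $t_*=t_{\rm mem}+O(\log\log d/\sqrt d)$, and $\sqrt d\,(T-t_*)\to\infty$.

Let $s=2\int_0^{t_*}\min_{uv\in G'}\Gamma_{uv}\,dt$. Since $\sigma(-w)\ge\frac12-\frac w4$ for $w\ge0$, (13) gives $s\ge t_*-1/(2\sqrt d)$. Also $\Phi_j(t_*)\ge(sS'/2)^j/j!$ entrywise.

Put $b'=\lfloor d-d^{2/3}\rfloor$, and call $v$ *regular* if all nodes within $G'$-distance $r$ of $v$ have $G'$-degree at least $b'$. Whp at most $ne^{-cd^{1/3}}+n^{o(1)}$ nodes have smaller degree, and balls of radius $r$ contain $e^{O(\log^3d)}$ nodes. So all but $o(n)$ nodes are regular.

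For regular $v$, counting closed walks of length below $r$ gives $\nu_v(t_*)\ge\alpha^2(\varphi_{b'}(s)-1)$, since the omitted tail is at most 1. The Dyck path description gives $\varphi_{b'}(s)\ge\varphi_b(\beta s)$, where $\beta=\sqrt{(b'-1)/(b-1)}=1-O(d^{-1/3})$. As $t_*-\beta s=O(d^{-1/2})$, we get $\varphi_b(\beta s)\ge c\,\varphi_b(t_*)$. Thus $\nu_v\ge c\sqrt d$ on $[t_*,T]$, and (15) proves (14).

**Step 3: the flow follows the local system.** Let $Y=\Phi X_0$ and $\mathcal R=A(Y)Y-\dot Y$. Row $u$ of $\mathcal R$ is

$$\begin{aligned}&\sum_{uv\in G'}\big[\sigma(-y_u^Ty_v)-\sigma(-Q_{uv})\big]y_v+\sum_{uv\in G\setminus G'}\sigma(-y_u^Ty_v)y_v\\&\qquad-\frac{\kappa d}n\sum_v\big[\tfrac12+\psi'(y_u^Ty_v)\big]y_v+(\Gamma\Phi_rX_0)_u .\end{aligned}$$

Condition on $G$. The rows $y_u$ are centered Gaussian vectors, and $y_u^Ty_v$ is an average of $D$ independent products of Gaussians with mean $Q_{uv}$. By (13), the $L^4$ norms of $|y_u|$ and $y_u^Ty_v-Q_{uv}$ are $O(\Omega)$ and $O(\Omega^2/\sqrt D)$. Each row of $Q$ has at most $b^{2r+1}=n^{o(1)}$ nonzero entries.

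So row $u$ of $\mathcal R$ has $L^2$ norm at most $\Omega^{C-k}+C\Omega\delta_u$. With (6) and (12), for each $t\le T$,

$$\mathbb E\|\mathcal R\|_F^2+\mathbb E\|YY^T\|_F\le n\Omega^{C-k},\qquad\mathbb E\sum_u\deg u\,(|x_u|^4+|y_u|^4)\le n\Omega^C. \tag{16}$$

Now let $\Delta=X-Y$, so that $\Delta(0)=0$. By (7) and (8),

$$\tfrac d{dt}\|\Delta\|_F^2\le2\langle P,|\Delta\Delta^T|\rangle+\|\Delta\|_F^2+\|\mathcal R\|_F^2 .$$

Put $\rho=\Omega^k$. Edges meeting a row with $|\Delta_u|^2>\rho$ contribute at most $\rho^{-1}\sum_u\deg u\,|\Delta_u|^4$ to $\sum_{uv\in E}|\Delta_u^T\Delta_v|$. Set those rows to zero and apply Lemma 2 with $\phi=|\cdot|$, for which $\xi\ge0$ and $\mathbb E\xi\le n\Omega^{-\omega(1)}$. Also

$$\tfrac1n\sum_{u,v}|\Delta_u^T\Delta_v|\le\|\Delta\Delta^T\|_F\le2\|XX^T\|_F+2\|YY^T\|_F .$$

We obtain $\frac d{dt}\|\Delta\|_F^2\le C\sqrt b\,\|\Delta\|_F^2+Cf(t)$, where

$$f=d\|XX^T\|_F+d\|YY^T\|_F+\xi+\rho^{-1}\sum_u\deg u\,|\Delta_u|^4+\|\mathcal R\|_F^2 .$$

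By (11), (16) and Markov's inequality, $\int_0^Tf\le n\Omega^{C-k}$ whp. Since $e^{C\sqrt b\,T}\le\Omega^C$, Gronwall's inequality gives $\|\Delta(T)\|_F^2\le n\Omega^{C-k}$. Hence at time $T$, whp,

$$\sum_{uv\in E}|x_u^Tx_v-y_u^Ty_v|\le\|\Delta\|_F\Big(\sum_u(\deg u)^3+\sum_v\deg v\,|m_v|^4\Big)^{1/2}\le n\Omega^{C-k/2}.$$

Whp we also have $\sum_{uv\in E}|y_u^Ty_v-Q_{uv}|\le n\Omega^{C-k}$. Fix $k$ so that all these exponents, including the one in (11), are negative. Since $Q\ge0$ entrywise and $\ell$ is 1-Lipschitz, (14) gives

$$\sum_{uv\in E}\ell\big(x_u(T)^Tx_v(T)\big)=o(nd). \tag{17}$$

**Step 4: no signal appears after $T$.** For every $X$,

$$F(X)-\frac{\kappa nd}2\log2=\sum_{uv\in E}\ell(W_{uv})+\frac{\kappa d}{4n}\langle J,W\rangle+\frac{\kappa d}{2n}\langle J,\psi(W)\rangle .$$

All three terms are nonnegative, the second because $W\succeq0$. At time $T$ their sum is $o(nd)$, by (11) and (17). Since $F$ decreases, each term is $o(nd)$ uniformly over $t\ge T$.

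The first term gives the statement about the training loss. For the third, Jensen's inequality gives $\psi(n^{-2}\sum|W_{uv}|)\le n^{-2}\sum\psi(W_{uv})=o(1)$. Together with (11), this bounds the average absolute score at all times. Finally, $|\mathcal L_g(X)-\mathcal L_g(0)|\le(K+\kappa)n^{-2}\sum|W_{uv}|$. ∎

#### Part (b)

The regime is dense, and $t_{\rm sig}\le(1-\eta)t_{\rm mem}$ for a constant $\eta\in(0,1)$. Since $\|B\|_F\le C$, only boundedly many eigenvalues of $B$ exceed $\theta_0/2$. So there are a constant $\gamma>0$ and a number $\theta'$, with $(1-\eta/4)\theta\le\theta'-\gamma<\theta'\le\theta$, such that $B$ has no eigenvalue in $(\theta'-\gamma,\theta')$.

Let $\Pi$ project onto the eigenvectors with eigenvalue at least $\theta'$. Then $\Pi_{uu}\le(B^2)_{uu}/\theta'^2\le C/n$. Set

$$T=\frac{\log n}{(\theta'-\gamma/4)d}\le(1-\eta/2)t_{\rm mem}.$$

Fix a typical graph. Lemma 3 applies with $T\le t_-$ and $N\le d$, so $\|Z_tZ_t^T\|_F=o(n)$ on $[0,T]$. For a small constant $\delta>0$, let $\tau$ be the first time at which $\|X_t-Z_t\|_F^2=\delta n$.

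Take a good initialization and $t\le\min(\tau,T)$. Then $\|X_t\|^2\le\|X_tX_t^T\|_F\le3\delta n$ and $\|X_t\|_F^2=o(n\sqrt d)$. Since $F(X_t)\le F(0)+o(nd)$, equation (4) gives $\langle P,\psi(X_tX_t^T)\rangle\le C\delta nd$. By Lemma 1, both $A(X_t)$ and $A(Z_t)$ are within $C\delta^{1/6}d$ of $dB/2$.

We apply (7) either to $X$ and $Z$, or to two flows $X,X'$ from good initializations, up to time $T$ and before their stopping times. In both cases $\|M\|^2\le3\delta n$. If $\Pi U=U$, then (8) gives

$$\langle U,\mathcal GU\rangle\le\frac Cn\sum_vp_v|Um_v|^2\le C\delta d\,\|U\|_F^2 .$$

Write $\Delta_1=\Pi\Delta$, $\Delta_2=\Delta-\Delta_1$, $a=\|\Delta_1\|_F^2$ and $s=\|\Delta_2\|_F^2$. The operator $\bar A-\mathcal G$ is symmetric, so its cross terms cancel in $\dot a-\dot s$. Also $-\langle\Delta_2,\mathcal G\Delta\rangle\le\frac14\langle\Delta_1,\mathcal G\Delta_1\rangle$, because $\mathcal G\succeq0$. With $\zeta=C\delta^{1/6}$, we get

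$$\dot a-\dot s\ge\theta'da-(\theta'-\gamma)ds-\zeta d(a+s)-f, \tag{18}$$

$$\dot s\le(\theta'-\gamma)ds+\zeta d(a+s)+f. \tag{19}$$

Here $f=0$ for the pair $X,X'$. For the pair $X,Z$ we may take $f=Cd\|B_+Z\|_F^2/\zeta$, so that $\int_0^Tf\le n^{o(1)}$.

Fix a constant $m\ge\max(1,2\|B\|/\theta')$. Then fix $\delta$ so small that $(m+1)\zeta\le\gamma/8$ and $(K+\kappa)\delta\le\theta'/2$.

**Step 1: $\tau\le T$ whp.** Suppose two good initializations have the same $(I-\Pi)X_0$ and both have $\tau>T$. Then $s(0)=0$, and (18) gives $\dot a-\dot s\ge(\theta'-\zeta)d(a-s)$. Therefore

$$4nN\ge a(T)\ge a(0)\,n^{1+\gamma/8}.$$

So, given $(I-\Pi)X_0$, the values of $\Pi X_0$ that give a good initialization with $\tau>T$ lie in a ball of radius $o(1)$. The matrix $\Pi X_0$ is a centered Gaussian independent of $(I-\Pi)X_0$. By Anderson's inequality, such a ball has probability at most $\Pr(\alpha^2\chi^2_D/D\le o(1))=o(1)$.

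**Step 2: the displacement at time $\tau$ is aligned with the signal.** Take $\Delta=X-Z$ and suppose $\tau\le T$. Put $V=a-ms$ and $I_0=1+m\int_0^Tf=n^{o(1)}$. Whenever $V\ge0$, (18) and (19) give

$$\dot V\ge(\gamma-2m\zeta)da-mf\ge-mf .$$

So if $V$ ever reaches $I_0$, it remains positive until $\tau$. Otherwise $a\le ms+I_0$ on $[0,\tau]$, and (19) gives

$$s(\tau)\le n^{o(1)}e^{(\theta'-\gamma/2)dT}=o(n).$$

Then $a(\tau)=o(n)$ too, which contradicts $a(\tau)+s(\tau)=\delta n$. Hence $a(\tau)\ge ms(\tau)$.

**Step 3: the test loss drops.** At time $\tau$ we have $\langle B,\Delta\Delta^T\rangle\ge\theta'a-\|B\|s\ge\theta'\delta n/4$. Moreover,

$$\|XX^T-\Delta\Delta^T\|_F\le\|ZZ^T\|_F+2\|Z\|\,\|\Delta\|_F=o(n).$$

By (3) and $\psi(w)\le w^2/8$,

$$\mathcal L_g(X_\tau)-\mathcal L_g(0)\le-\frac{\theta'\delta}8+\frac{(K+\kappa)\delta^2}8+o(1)\le-\frac{\theta'\delta}{16}+o(1).\qquad∎$$

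### Proof of Claim 1

Here $X_t=\Phi_tX_0$ and $\dot\Phi=A\Phi$, where $A_{uv}=y_{uv}\sigma(-y_{uv}W_{uv})$ on edges and $A_{uv}=0$ elsewhere. Let $m(t)=\min_{uv\in E}y_{uv}W_{uv}$ and $s(t)=\int_0^t\sigma(-m)$.

Entrywise, $|A|\le\dot s\,S$, and so $|\Phi|\le e^{sS}$. Thus each entry of $W-\alpha^2\Phi\Phi^T$ has absolute value at most $\alpha^2\mu e^{2ds}$, and

$$n^{-2}\sum_{u,v}|W_{uv}|\le\alpha^2e^{2ds}(\mu+1/n).$$

It remains to show that $e^{2ds}\le\Lambda$ on $[0,T]$.

Expand $\Phi$ in iterated integrals. Then $(\Phi\Phi^T)_{vw}$ is a sum over walks from $v$ to $w$, each contributing a nonnegative weight times the product of its labels. The walks of length $j$ have total weight at most $(2ds)^j/j!$. A closed walk shorter than $g$ uses each edge an even number of times, so its label product is $1$.

Put $\beta=\alpha^2(\mu+2^{2-g})e^{4ds}$. Since $\sum_{j\ge g-2}(2ds)^j/j!\le2^{2-g}e^{4ds}$, we obtain

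$$W_{uu}\ge\alpha^2-\beta,\qquad y_{uv}y_{uw}W_{vw}\ge-\beta\quad\text{for }uv,uw\in E .$$

Suppose $\beta\le\alpha^2/(4d)$ so far. Evaluate $\dot W=AW+WA$ at an edge $uv$ of minimum margin. For almost every time,

$$\dot m\ge\dot s\,\big(W_{uu}+W_{vv}-2(d-1)\beta\big)\ge\dot s\,(m+\alpha^2/2).$$

The last step averages the bounds $W_{uu}+W_{vv}\ge2m$ and $W_{uu}+W_{vv}\ge2\alpha^2-2\beta$.

As $m(0)\ge-\alpha^2/4$, the function $m$ increases, and $e^s\le2+4m/\alpha^2$. Once $m\ge\log T$, we have $\dot s\le1/T$, so $s$ increases by at most 1 more before time $T$. Hence $e^{2ds}\le\Lambda$. By hypothesis this keeps $\beta$ strictly below $\alpha^2/(4d)$, so the argument continues up to time $T$. ∎

### Proof of Theorem 2

**Optimization.** The function $F_\lambda$ is coercive and real analytic, so its gradient flow converges to a critical point $X=X_\infty$ by Łojasiewicz's theorem. For a $C^1$ map with everywhere invertible differential, the points whose iterates converge to an unstable fixed point form a null set (Lee et al., 2019). Applied to the time-one map, this gives $\nabla^2F_\lambda(X)\succeq0$ almost surely.

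Write $A=A(X)$ and $W^*=X^*X^{*T}$. From $AX=\lambda X$ and (6), we get $|x_u|^2\le p_u/(2\lambda)$ and $\langle A-\lambda I,W\rangle=0$.

The Hessian is $\lambda I-A+\mathcal G$, with $M=X$ in (7). Test it on $ze_j^T$, sum over the columns $z$ of $X^*$, and average over $j\le D$. By (8),

$$\langle A-\lambda I,W^*\rangle\le\frac R{2D}\sum_vp_v|x_v|^2\le\frac R{4\lambda D}\sum_vp_v^2 .$$

As a function of $W$, the objective $F_\lambda$ is convex with gradient $-(A-\lambda I)/2$. Hence $F_\lambda(X)\le F_\lambda(X^*)+\frac12\langle A-\lambda I,W^*\rangle$. Using $\mathbb Ep_v^2\le Cd^2$ and $D\ge d$,

$$\mathbb EF_\lambda(X)\le\tfrac{nd}2\mathcal L_g(X^*)+CRn\sqrt d. \tag{20}$$

**Generalization.** Let $\tilde X$ be $X$ with the rows of nodes of degree above $2d$ set to zero. Its rows have squared norm at most $\rho=(2+\kappa)d/(2\lambda)=O(\sqrt d)$. Apply Lemma 2 with $\phi=-\ell$ and $b=2d$, for which $\pi_b\le e^{-d/3}$. Choose $C_1$ so that $\lambda/2$ equals the coefficient of $\operatorname{tr}W$ in that lemma. Then

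$$\tfrac{nd}2\mathcal L_g(\tilde X)\le F_\lambda(\tilde X)+\xi+Kd,\qquad\mathbb E\xi\le Cn\sqrt d,$$

where $Kd$ accounts for the diagonal terms of (2).

Replacing $X$ by $\tilde X$ does not increase the penalty. It changes $F$ and $nd\,\mathcal L_g$ by at most

$$C\sum_{\deg u>2d}\ \sum_vP_{uv}|x_u||x_v|\le\frac C\lambda\Big(\sum_{\deg u>2d}p_u\Big)^{1/2}\Big(\sum_up_u^3\Big)^{1/2}.$$

This has expectation at most $Cnd^2e^{-cd}=O(n)$. Combining these bounds with (20) and dividing by $nd/2$ proves the theorem. ∎
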